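\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\title{Polylogarithmic Link Buffers Suffice for Near-Optimal Throughput in Wired Networks with Bounded Fan-Out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much memory a network needs in its interior in order to operate close to capacity, when packets may wait without limit at their own sources. Consider a wired network with $m$ unit-capacity links, carrying any mix of unicast traffic, anycast traffic, and multicast traffic with at most $k$ destinations per packet. We show that buffers of $O(k^3\log^{11}(2m/\epsilon))$ packets per link, shared by all flows, suffice to support a $1-\epsilon$ fraction of the capacity region. No packet is dropped and the arrival rates need not be known. The earlier bounds known to us are polynomial in either $1/\epsilon$ or the size of the network, even for unicast. Our policy is centralized, and we make no claim about its running time. The proof starts from Poisson traffic and cancels its fluctuations, one time scale at a time, by slightly speeding up and slowing down other packets. We also show that neither the fan-out restriction nor the wired assumption can be dropped. With unrestricted multicast, or with two-hop unicast under general wireless interference, there are networks with $O(\epsilon^{-2}\log(1/\epsilon))$ links in which every policy needs buffers of size $\Omega(1/\epsilon)$.
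\end{abstract}

\section{Introduction}
In the \emph{Generalized Network Flow} problem, packets must be carried from their sources to one, several or all nodes of a multi-hop network. Sinha and Modiano \cite{SM} solved it with the Universal Max-Weight (UMW) policy. UMW picks routes and link activations from virtual counters that ignore the order of the hops, and it never consults a physical queue length. Thus the physical queues are not needed as congestion signals, which is their role under Back-Pressure \cite{TE}. They still hold packets, however, and \cite{SM} guarantees only that they grow sublinearly in time. This raises a basic question. If the sources make all decisions and hold all excess traffic, how much queueing inside the network is really necessary?

We first review what is known when the load is a fraction $1-\epsilon$ of capacity.

In \textbf{finite-buffer control}, variants of Back-Pressure keep the excess backlog at the ingress \cite{GLS,LMS}. Their guarantees call for internal buffers proportional to $1/\epsilon$ for each flow.

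In \textbf{static packet routing}, Leighton, Maggs and Rao \cite{LMR} showed that paths with congestion $C$ and length at most $D$ can be scheduled in $O(C+D)$ slots with constant buffers; see also \cite{Rot}. This gives up a constant factor of the throughput. For $C\gg D$, length $(1+o(1))C$ is attainable with buffers of size $O(C/D)$ \cite{Sch}.

In \textbf{adversarial queueing}, random initial delays give a delay of order $\epsilon^{-1}\log m$ per hop \cite{AAF,AFGZ}. If the adversary injects directly into the buffers, they may have to grow with the number of destinations \cite{MPR}.

Finally, \textbf{vector summation} methods from shop scheduling \cite{Sev} lose no throughput, but their error terms are polynomial in the size of the network. The same is true of pacing each route separately.

These bounds pay polynomially in either $1/\epsilon$ or $m$, and there is a natural reason to expect this. Randomly timed packets build queues of order $1/\epsilon$, while $N$ periodic flows with random phases build queues of order $\sqrt N$. We show that both costs can be avoided at once. Our results are as follows.
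\begin{enumerate}
\item \textbf{Small buffers.} In a wired network with at most $k$ destinations per packet and unlimited storage at the sources, link buffers of size $O(k^3\log^{11}(2m/\epsilon))$ support a $1-\epsilon$ fraction of the capacity region (Theorem \ref{main}). For unicast and anycast, buffers of size $B$ therefore lose at most a fraction $O(m)\exp(-\Omega(B^{1/11}))$ of capacity, however many flows there are.
\item \textbf{Fan-out matters.} Wired multicast can require buffers of size $\Omega(1/\epsilon)$ with $k$ and $m$ of order $\epsilon^{-2}\log(1/\epsilon)$ (Theorem \ref{lower}). Hence $k^3$ cannot be replaced by $k^\alpha$ for any $\alpha<1/2$.
\item \textbf{Interference matters.} The same lower bound holds for two-hop unicast with a general activation set (Theorem \ref{lower}).
\end{enumerate}

Section \ref{model} gives the model and Section \ref{overview} outlines the policy. Section \ref{virtual} constructs a virtual arrival process with very small bursts. Section \ref{physical} turns it into a policy for the physical network. Section \ref{limits} gives the lower bounds, and Section \ref{conclusion} concludes. The longer proofs are in the Appendix.

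\section{System Model and Problem Formulation}\label{model}
We use the model of \cite{SM}, with a limit on storage added.

\subsection{Network Model}
The network is a directed graph $\mathcal G(V,E)$ with $m$ links. Time is slotted, and an active link carries at most one packet per slot. The set of active links must belong to an activation set $\mathcal M\subseteq 2^E$. Except in Theorem \ref{lower}(ii), the network is \emph{wired}, meaning $\mathcal M=2^E$.

Each link has a \emph{transmit buffer} at its tail and a \emph{receive buffer} at its head. A packet that crosses a link enters its receive buffer. From there it may be copied to the transmit buffers of the links leaving that node. A packet in a transmit buffer can be sent only over that link. Each source also has an unlimited \emph{reservoir}, which holds only the packets that originate there.

\subsection{Traffic Model}
A class $c\in\mathcal C$ has a source and a set of destinations. Its packets must reach all of the destinations or, for anycast, any one of them. The \emph{fan-out} $k$ is the largest number of nodes that a packet must reach. Thus $k=1$ for unicast and anycast, and we may assume $k\le m$. Arrivals are i.i.d.\ over slots with mean vector $\boldsymbol\lambda$, and at most $A_{\max}$ packets arrive in a slot.

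\subsection{Policy-Space}
A policy activates links and copies and forwards packets, without coding. It has \emph{buffer size} $B$ if no transmit or receive buffer ever holds more than $B$ packets. Let $R^{(c)}(t)$ count the class $c$ packets fully delivered by time $t$. The policy \emph{supports} $\boldsymbol\lambda$ if $R^{(c)}(t)/t\to\lambda^{(c)}$ almost surely for every $c$.

\subsection{Admissible Routes and the Capacity Region}
A \emph{route} of class $c$ is a minimal tree, directed away from the source, that reaches the required nodes. It has at most $k$ leaves. We assume that every class has a route and that every route has at least one link. For a wired network, $\boldsymbol\Lambda$ is the set of class rates obtained from route rates $z_T\ge0$ with
\begin{equation}\label{packing}
\sum_{T\ni e}z_T\le1\qquad\forall e\in E.
\end{equation}
For a wireless network, the right side is replaced by $\mu_e$ for some $\boldsymbol\mu\in\mathrm{conv}(\mathcal M)$. By \cite[Theorem 1]{SM}, $\boldsymbol\Lambda$ is the capacity region with unlimited buffers, up to its boundary. Given $\epsilon\in(0,1/2]$, we seek a policy of small buffer size that supports all of $(1-\epsilon)\boldsymbol\Lambda$.

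\section{Overview of the Policy}\label{overview}
Our policy, Timetabled Max-Weight (\textbf{TMW}), works in frames. In each frame it chooses route rates by a max-weight rule on the reservoirs and then follows a timetable for those rates. The work lies in showing that a timetable with small buffers exists.

In the virtual network of \cite{SM}, a packet arrives at all links of its route at once. We instead give each hop its own \emph{nominal time}. If consecutive nominal times are further apart than the longest virtual waiting time, the physical network can copy the virtual one exactly. This use of per-hop deadlines follows \cite{AFGZ}. We therefore need nominal times that are almost evenly spaced on every link simultaneously.

We start with Poisson traffic and split its fluctuation into dyadic time scales. The fluctuation at scale $w$ is cancelled by moving the hops of another group of packets by at most $w$. Consecutive hops can move by different amounts only if there is idle time between them, and idle time costs buffer space. The key fact, Lemma \ref{pad}, is that a polylogarithmic budget per link buys enough freedom, provided that it is spent in the right places. Moving packets creates new fluctuations, but only at finer scales, where further groups cancel them.

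Several ingredients have precedents. Timing adjustments at many scales are the basis of \cite{LMR,Rot}. Flattening a random sample by dyadic displacements goes back to \cite{AKT}. The determinant potential in Lemma \ref{pad} is the one used to bound online leverage scores \cite{CMP}. Letting two halves of the traffic correct each other is a form of sample splitting, as used in statistics.

\section{Staggered Virtual Queues: Construction and Loading}\label{virtual}
Fix at most $m$ routes, with rates $z_T$ satisfying \eqref{packing}. Put
\[
b=\lceil c_0\log_2(2m/\epsilon)\rceil,\quad w_r=2^r,\quad \rho=2^{-b},\quad F=2^{3b},
\]
where $c_0$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ in this section do not depend on $c_0$. We choose $c_0$ last, so that each fixed polynomial in $m$, $1/\epsilon$ and $b$ that occurs below is less than $2^b$. We also put
\[
\eta=500^{-2}b^{-7},\qquad \gamma=k^2/\eta .
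\]

We use Bernstein's inequality for Poisson processes. If $X$ is the centered sum, over a Poisson process, of a function bounded in absolute value by $J$, and $\mathrm{Var}\,X\le v$, then
\begin{equation}\label{bern}
\mathbb P(|X|>u)\le2\exp\Big(-\frac{u^2}{2(v+Ju/3)}\Big).
\end{equation}

\subsection{Lanes and Paddings}
Replace each route $T$ by $\lceil(1-\epsilon/4)z_T/(2b\rho)\rceil$ identical copies, called \emph{lanes}. A \emph{hop} is a lane together with one of its links. There are at most $m^22^b$ hops. The set $H_e$ of hops on link $e$ satisfies
\begin{equation}\label{load}
2b\rho|H_e|\le1-\epsilon/4+2b\rho m\le1-\epsilon/8 .
\end{equation}
A hop $h$ that does not leave the source has a \emph{parent} $h^-$, the preceding hop of its lane. Conditions involving $h^-$ apply only to such hops.

Let $K\ge1$ be a number to be fixed in Section \ref{physical}. Given \emph{paddings} $d(h)\ge0$, define the \emph{gap} and the \emph{offset} of a hop by
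\[
\Gamma(h)=K+d(h^-)+d(h),\qquad o(h)=o(h^-)+\Gamma(h),
\]
with $o(h)=0$ for hops leaving the source.

A \emph{profile} is a real function on the hops that vanishes outside one lane. A lane uses each link at most once, so a profile also defines a vector in $\mathbb R^E$, for which we use the same symbol.

\begin{definition}
A profile $f$ is \emph{$r$-smooth} if $|f|\le1$ and $|f(h)-f(h^-)|\le3\Gamma(h)/w_r$ for all $h$. It is \emph{$r$-local} if, in addition, $o(h')-o(h)<16w_r$ whenever $h$ is an ancestor of $h'$ and both lie in the support of $f$.
\end{definition}

For a positive definite matrix $M$, write $|v|_M=(v^{\top}M^{-1}v)^{1/2}$. This quantity can only decrease when $M$ increases in the semidefinite order.

\begin{lemma}[Padding]\label{pad}
There are paddings $0\le d(h)\le16\cdot2^b$, and finite lists $\mathcal L_0,\dots,\mathcal L_{b-1}$, where $\mathcal L_r$ consists of $r$-smooth profiles, with the following properties.
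\begin{enumerate}
\item[(a)] $\rho\sum_{h\in H_e}d(h)=O(k^3b^{10})$ for every link $e$.
\item[(b)] Each hop lies in the support of at most $b^2$ members of $\mathcal L_r$.
\item[(c)] Let $M_r=\gamma I+\rho w_r\sum_{f\in\mathcal L_r}ff^{\top}$. Then $|f|_{M_r}\le\sqrt\eta$ for every $f\in\mathcal L_r$ and for every $r$-local profile $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{pad-proof}.
\end{proof}
We fix these paddings from now on.

\subsection{Absorbing a Fluctuation}
The next lemma expresses a Poisson fluctuation at scale $w_r$ as the effect of small displacements $y(h)$ that vary slowly along each lane. The remainder does not grow with $w_r$.

\begin{lemma}[Absorption]\label{absorb}
Fix $r<b$. For each lane $p$ and each $x\in\mathbb R$, let $f_{p,x}$ be an $r$-local profile on $p$, measurable in $x$. Suppose that for each hop $h$, the set $\{x:f_{p,x}(h)\ne0\}$ has measure at most $10w_r$. Let $\mathcal P_p$ be independent Poisson processes of rate $\rho$, and let
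\begin{equation}\label{Z}
Z=\sum_p\Big(\sum_{x\in\mathcal P_p}f_{p,x}-\rho\int f_{p,x}\,dx\Big)\in\mathbb R^E .
\end{equation}
There are numbers $y(h)$, determined by $Z$ and the family $(f_{p,x})$, that always satisfy
\begin{equation}\label{ybound}
|y(h)|\le\frac{w_r}{8b},\qquad|y(h)-y(h^-)|\le\frac{\Gamma(h)}{8b},
\end{equation}
and that with probability at least $1-2^{-5b}$ satisfy
\begin{equation}\label{resid}
\Big|Z_e-\rho\sum_{h\in H_e}y(h)\Big|\le2500\,kb^4\qquad\forall e\in E.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{absorb-proof}.
\end{proof}

\subsection{The Nominal Times}
There are $2b$ \emph{groups} $G=(\sigma,g)$, each with a \emph{side} $\sigma\in\{+,-\}$ and a \emph{level} $g\in\{0,\dots,b-1\}$. Every group has, on every lane $p$, an independent Poisson process $\mathcal P^G_p$ of rate $\rho$ on $\mathbb R$. Each point is a \emph{seat} for one packet.

A \emph{warp} of level $g$ is a family of continuous functions $\delta_h:\mathbb R\to\mathbb R$, linear between consecutive multiples of $w_g$, such that
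\[
|\delta_h(t)|\le w_g/8,\qquad|\delta_h(t)-\delta_{h^-}(t)|\le\Gamma(h)/8 .
\]
Given a warp for group $G$, the nominal time $\tau=\tau(x,h)$ of seat $x$ at hop $h$ is the solution of
\begin{equation}\label{warp}
\tau+\delta_h(\tau)=x+o(h).
\end{equation}
The left side has slope between $3/4$ and $5/4$, so the solution is unique. When $\tau$ moves from $\tau(x,h^-)$ to $\tau(x,h)$, the left side increases by an amount within $\Gamma(h)/8$ of $\Gamma(h)$. Hence
\begin{equation}\label{gaps}
\Gamma(h)/2\le\tau(x,h)-\tau(x,h^-)\le2\Gamma(h).
\end{equation}

We now separate the time scales. For $0\le r\le b$ and $t\in w_r\mathbb Z$, put
\[
\Phi_r(t,\tau)=\min\{1,(t-\tau)^+/w_r\},
\]
and extend $\Phi_r$ to all $t$ by linear interpolation. It is $1/w_r$-Lipschitz in $\tau$. It equals $1$ for $\tau\le t-2w_r$ and $0$ for $\tau\ge t+w_r$. For a group of level $g$, define
\[
\tau^r(x,h)=\begin{cases}\tau(x,h),&r<g,\\ x+o(h),&r\ge g,\end{cases}
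\]
and, for $r<b$ and the hops $h$ of lane $p$,
\begin{equation}\label{band}
f^{G,r,t}_{p,x}(h)=\Phi_r(t,\tau^r(x,h))-\Phi_{r+1}(t,\tau^{r+1}(x,h)).
\end{equation}
For $r\ge g$, these profiles do not depend on the warp.

\begin{lemma}\label{local}
For every warp of level $g$, every $r<b$ and every $t$, the profiles \eqref{band} satisfy the hypotheses of Lemma \ref{absorb}.
\end{lemma}
\begin{proof}
Both $\tau^r$ and $\tau^{r+1}$ satisfy \eqref{gaps}, which gives $r$-smoothness. They coincide unless $g=r+1$, and then they differ by at most $w_r/4$. So \eqref{band} vanishes unless $t-5w_r<\tau^r(x,h)<t+3w_r$. This window has length $8w_r$. Locality follows from \eqref{gaps}, and the bound $10w_r$ follows from the slope bound for \eqref{warp}.
\end{proof}

Let $Z^{G,r}(t)$ be the vector \eqref{Z} formed from the profiles \eqref{band} and the processes of group $G$. Let $y^{G,r,t}$ be the corresponding numbers from Lemma \ref{absorb}. We make group $(\sigma,r)$ responsible for the scale-$r$ fluctuations of the $b$ groups in
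\[
\mathcal A(\sigma,r)=\{(\sigma,g):g>r\}\cup\{(-\sigma,g):g\le r\}.
\]
For $r=b-1,\dots,0$ in turn, define its warp by
\begin{equation}\label{delta}
\delta^{(\sigma,r)}_h(t)=-\sum_{G\in\mathcal A(\sigma,r)}y^{G,r,t}(h),\qquad t\in w_r\mathbb Z,
\end{equation}
and by linear interpolation. This is a warp of level $r$ by \eqref{ybound}.

\begin{lemma}\label{indep}
The warps are well defined, and the warp of each group is independent of that group's Poisson processes.
\end{lemma}
\begin{proof}
In \eqref{delta}, the terms with $G=(-\sigma,g)$ have $g\le r$, so they involve no warp. The other terms involve only warps of side $\sigma$ and higher level. By downward induction, $\delta^{(\sigma,r)}$ is a function of the processes of side $-\sigma$ and those of the groups $(\sigma,g)$ with $g>r$.
\end{proof}

\subsection{The Loading Condition}
Let $A_e(t_1,t_2)$ count the seats, of all groups, whose nominal time on link $e$ lies in $(t_1,t_2]$.

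\begin{theorem}\label{loading}
There is an integer $K_0=O(kb^6)$, not depending on $K$, such that with probability at least $3/4$,
\begin{equation}\label{burst}
A_e(t_1,t_2)\le t_2-t_1+K_0
\end{equation}
for all $e\in E$ and all $0\le t_1<t_2\le F$.
\end{theorem}
\begin{proof}
See Appendix \ref{loading-proof}.
\end{proof}

\section{Control of the Physical Network}\label{physical}
\subsection{From Nominal Times to a Timetable}
\begin{theorem}\label{timetable}
In a wired network, consider at most $m$ routes, each with at most $k$ leaves, and rates $z_T$ satisfying \eqref{packing}. There is a schedule of $F$ slots that carries at least $(1-\epsilon/2)z_TF$ packets from the reservoirs along each route $T$. It begins and ends with empty link buffers and has buffer size $O(k^3\log^{11}(2m/\epsilon))$.
\end{theorem}
\begin{proof}
Use the construction of Section \ref{virtual} with $K=2K_0+4\le2^b$. All offsets are at most $33m2^b$. Keep only the seats $x\in[2^b,F-2^{2b}]$. Their nominal times lie in $(0,F-K]$. With positive probability, \eqref{burst} and the following two events all hold.

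(E1) Each group keeps at least $(1-\epsilon/4)\rho F$ seats on each lane. Each such count is Poisson with mean at least $(1-\epsilon/8)\rho F$, where $\rho F=2^{2b}$. By \eqref{bern} and a union bound, (E1) fails with probability at most $1/8$.

(E2) For each link $e$ and each slot $t\le F$, at most $O(k^3b^{11})$ seats have a hop $h\in H_e$ with
\begin{equation}\label{near}
|\tau(x,h)-t|\le2K+2d(h).
\end{equation}
Indeed, by Lemma \ref{indep} and \eqref{warp}, the count for one group is, given its warp, Poisson with mean at most $5\rho\sum_{h\in H_e}(K+d(h))$. By \eqref{load} and Lemma \ref{pad}(a), this is $O(k^3b^{10})$. There are $2b$ groups, and by \eqref{bern} and a union bound, (E2) fails with probability at most $1/8$.

Fix an outcome in all three events. By (E1), route $T$ has at least $(1-\epsilon/4)^2z_TF\ge(1-\epsilon/2)z_TF$ seats.

Let each hop of a kept seat join a FIFO virtual queue of its link in slot $\lceil\tau(x,h)\rceil$. The queue serves one hop per slot. By \eqref{burst} and Lindley's recursion, its backlog after service never exceeds $K_0$. So the hop is served by slot $\lceil\tau(x,h)\rceil+K_0$. By \eqref{gaps}, its children join their queues strictly later. We may therefore make every physical transmission in the slot of its virtual service.

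It remains to place the waiting packets. A hop leaving the source is fed from the reservoir in its own slot. After a hop $h$, keep the packet in the receive buffer until time $\tau(x,h)+K+2d(h)$, or until it is no longer needed. For each child $h'$, copy it to the transmit buffer at that time, or just before its transmission if this is earlier. By \eqref{gaps}, the copy is made no earlier than $\tau(x,h')-2K-2d(h')$. Hence every packet in either buffer of $e$ at slot $t$ has a hop on $e$ satisfying \eqref{near}, and (E2) gives the bound.
\end{proof}

\subsection{The TMW Policy}
At the start of each frame of $F$ slots, let $Q^{(c)}$ be the number of class $c$ packets in the reservoir. The policy performs three steps.
\begin{enumerate}
\item \textbf{[Route Selection]} Maximize $\sum_cQ^{(c)}\sum_{T\text{ of class }c}z_T$ over $z\ge0$ subject to \eqref{packing}. Choose an optimal vertex, which uses at most $m$ routes.
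\item \textbf{[Timetable]} Take the schedule of Theorem \ref{timetable} for these rates.
\item \textbf{[Packet Forwarding]} Fill the seats with waiting packets of the proper class, leave any remaining seats empty, and run the schedule.
\end{enumerate}
We can now prove the main result.

\begin{theorem}\label{main}
Consider a wired network with $m$ links, fan-out at most $k$ and unlimited reservoirs, and let $\epsilon\in(0,1/2]$. The \textbf{TMW} policy has buffer size
\[
O\big(k^3\log^{11}(2m/\epsilon)\big)
\]
on every sample path. It drops no packets, does not use the arrival rates, and supports every $\boldsymbol\lambda\in(1-\epsilon)\boldsymbol\Lambda$.
\end{theorem}
\begin{proof}
The buffer bound follows from Theorem \ref{timetable}. Let $W(Q)$ be the optimal value in Step 1. Any one route can be used at rate $1$, so $W(Q)\ge\max_cQ^{(c)}$. Let $S^{(c)}$ and $A^{(c)}$ be the numbers of class $c$ seats and arrivals in the frame. The next backlog is $(Q^{(c)}-S^{(c)})^++A^{(c)}$. Moreover $\sum_cS^{(c)}\le mF$ and
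\begin{align*}
\langle Q,S\rangle&\ge(1-\epsilon/2)F\,W(Q),\\
\langle Q,\mathbb EA\rangle&\le(1-\epsilon)F\,W(Q).
\end{align*}
The conditional drift of $\sum_c(Q^{(c)})^2$ over a frame is thus at most
\[
(m^2+A_{\max}^2)F^2-\epsilon F\max_cQ^{(c)} .
\]
Summing over frames bounds the long-run average of $\mathbb E\max_cQ^{(c)}$ by $(m^2+A_{\max}^2)F/\epsilon$. With bounded arrivals, this strong stability implies $Q^{(c)}(t)/t\to0$ almost surely \cite[Theorem 2.8]{Neely}. Every seated packet is delivered within its frame, so the strong law of large numbers completes the proof.
\end{proof}

\section{Limits of Small Buffers}\label{limits}
The UMW policy treats all traffic types and all interference models alike. For storage they behave very differently.

\begin{theorem}\label{lower}
For every sufficiently small $\epsilon>0$, each of the following settings contains a network with $O(\epsilon^{-2}\log(1/\epsilon))$ links and a vector $\boldsymbol\lambda\in(1-\epsilon)\boldsymbol\Lambda$ such that every policy supporting $\boldsymbol\lambda$ has buffer size $\Omega(1/\epsilon)$:
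\begin{enumerate}
\item[(i)] wired networks with multicast routes of depth two;
\item[(ii)] wireless networks with a general activation set and disjoint two-hop unicast routes.
\end{enumerate}
This holds even for policies that know all future arrivals.
\end{theorem}
\begin{proof}
See Appendix \ref{lower-proof}.
\end{proof}
In both examples a single decision affects a constant fraction of all links, and no small set of buffers can split that decision into independent parts. A path can be split at any one link, and the proof of Lemma \ref{pad} rests on this.

\section{Conclusion}\label{conclusion}
A wired network with bounded fan-out can run within a factor $1-\epsilon$ of capacity with link buffers polylogarithmic in $m/\epsilon$, provided that packets may wait at their sources. Large fan-out and general interference can each force polynomial buffers. We have not optimized the exponents. Our result concerns storage inside the network, and the bound on the source backlog is only polynomial. Two questions remain open. Can the timetables be computed efficiently and locally? Can the dependence on $\epsilon$ be removed altogether while the buffers stay polylogarithmic in $m$?

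\begin{thebibliography}{99}
\bibitem{SM} A. Sinha and E. Modiano, ``Optimal control for generalized network-flow problems,'' arXiv:1611.08641, 2016.
\bibitem{TE} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.
\bibitem{GLS} P. Giaccone, E. Leonardi, and D. Shah, ``Throughput region of finite-buffered networks,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol. 18, 2007.
\bibitem{LMS} L. B. Le, E. Modiano, and N. B. Shroff, ``Optimal control of wireless networks with finite buffers,'' \emph{IEEE/ACM Trans. Netw.}, vol. 20, 2012.
\bibitem{LMR} F. T. Leighton, B. M. Maggs, and S. B. Rao, ``Packet routing and job-shop scheduling in $O$(congestion + dilation) steps,'' \emph{Combinatorica}, vol. 14, 1994.
\bibitem{Rot} T. Rothvo\ss, ``A simpler proof for $O$(congestion + dilation) packet routing,'' arXiv:1206.3718, 2012.
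\bibitem{Sch} C. Scheideler, \emph{Universal Routing Strategies for Interconnection Networks}, LNCS 1390, Springer, 1998, ch. 6.
\bibitem{AAF} M. Andrews, B. Awerbuch, A. Fern\'andez, T. Leighton, Z. Liu, and J. Kleinberg, ``Universal-stability results and performance bounds for greedy contention-resolution protocols,'' \emph{J. ACM}, vol. 48, 2001.
\bibitem{AFGZ} M. Andrews, A. Fern\'andez, A. Goel, and L. Zhang, ``Source routing and scheduling in packet networks,'' arXiv:cs/0203030, 2002.
\bibitem{MPR} A. Miller, B. Patt-Shamir, and W. Rosenbaum, ``With great speed come small buffers: Space-bandwidth tradeoffs for routing,'' arXiv:1902.08069, 2019.
\bibitem{Sev} S. V. Sevast'janov, ``On some geometric methods in scheduling theory: A survey,'' \emph{Discrete Appl. Math.}, vol. 55, 1994.
\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol. 4, 1984.
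\bibitem{CMP} M. B. Cohen, C. Musco, and J. Pachocki, ``Online row sampling,'' in \emph{Proc. APPROX/RANDOM}, 2016.
\bibitem{Neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}, Morgan \& Claypool, 2010.
\end{thebibliography}

\section{Appendix}
\subsection{Proof of Lemma \ref{pad}}\label{pad-proof}
Under the parent relation, the hops of a lane form a forest with at most $k$ leaves. Partition it into at most $k$ descending paths, called \emph{chains}.

Start with zero paddings and empty lists. For each $r$ we shall mark some hops. An \emph{$r$-component} is either a single $r$-marked hop or a maximal connected set of hops that are not $r$-marked. Put
\[
\nu_r=\rho w_r\le1,\qquad J_r=\lceil100kb\gamma/\nu_r\rceil ,
\]
so that $100kb\gamma\le\nu_rJ_r\le200kb\gamma$. A link that currently has $n$ $r$-marked hops has \emph{$r$-tier} $\lfloor n/J_r\rfloor$.

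\textbf{The procedure.} Suppose that, for the current paddings and lists, there are $r<b$, an $r$-component $S$, and an $r$-smooth profile $f$ supported in $S$ with $|f|_{M_r}^2>1/\gamma$. Then perform the following step, and repeat as long as possible.
\begin{enumerate}
\item Scale $f$ down so that $|f|^2_{M_r}=1/\gamma$, and append it to $\mathcal L_r$.
\item Let $i$ be the least $r$-tier among the links of $S$. Call $i$ the tier of the step. On each chain that contains tier-$i$ hops of $S$, $r$-mark a median one of these hops.
\item Add $16w_r$ to the padding of each newly marked hop.
\end{enumerate}
Since $M_r\succeq\gamma I$, the component $S$ is never a single hop. So each step makes between $1$ and $k$ new marks, on distinct links, and the procedure terminates. A hop is marked at most once for each $r$, which gives $d(h)\le16\cdot2^b$. Gaps only increase, so the listed profiles remain $r$-smooth.

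\textbf{Proof of (c).} The claim for $f\in\mathcal L_r$ holds because $M_r$ only increases. Let $f$ be $r$-local. Every gap next to an $r$-marked hop is at least $16w_r$. Hence the support of $f$ on any one chain lies in a single $r$-component, and $f$ is the sum of its restrictions to at most $k$ components. Each restriction is $r$-smooth, because the gaps at the boundary of a component are at least $16w_r$. The stopping rule now gives $|f|_{M_r}\le k/\sqrt\gamma=\sqrt\eta$.

\textbf{Proof of (a).} Fix $r$ and write $\nu=\nu_r$ and $J=J_r$. Let $E_i$ be the set of links whose final $r$-tier is at least $i$, and let $s_i$ be the number of steps of tier $i$ for this $r$. A link receives at most $J$ marks while in tier $i$, and exactly $J$ if it leaves that tier. Therefore
\begin{equation}\label{count}
s_i\le mJ,\qquad J|E_{i+1}|\le ks_i .
\end{equation}
Consider the matrix $C=\gamma I+\nu\sum ff^{\top}$, where the sum runs over the profiles appended so far in steps of tier $i$. At all times $C\preceq M_r$. Each such step therefore multiplies $\det C$ by
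\[
1+\nu|f|_C^2\ge1+\nu/\gamma\ge e^{\nu/(2\gamma)} .
\]
All these profiles are supported on links of $E_i$, and each has squared Euclidean norm at most $m$. So at most $|E_i|$ eigenvalues of $C/\gamma$ differ from $1$, and each is at most $1+\nu s_im/\gamma\le1+200kbm^2$. Since $k\le m\le2^b$,
\[
\frac{\nu s_i}{2\gamma}\le|E_i|\ln(1+200kbm^2)\le25b|E_i| .
\]
Together with \eqref{count}, this gives
\[
|E_{i+1}|\le\frac{50kb\gamma}{\nu J}|E_i|\le\frac{|E_i|}2 .
\]
Thus no tier exceeds $\log_2m\le b-1$, and each link has at most $bJ$ $r$-marked hops. Summing over $r$,
\[
\rho\sum_{h\in H_e}d(h)\le\sum_{r<b}16\nu_r\,bJ_r\le3200kb^3\gamma=O(k^3b^{10}).
\]

\textbf{Proof of (b).} Fix $r$ and a hop $h$, and consider the steps whose $r$-component contains $h$. These components are nested and the tiers of links never decrease. So the tiers of these steps are nondecreasing, and they take at most $b$ values.

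Consider such a step, of tier $i$, on a component $S$. If it marks $h$, it is the last one. Otherwise the new component of $h$ meets each chain in an interval that avoids the new marks. It therefore contains at most half of the tier-$i$ hops of $S$. No other hop of $S$ can later enter tier $i$, since $i$ was the least tier in $S$. Hence there are at most $1+\log_2m\le b$ such steps of each tier, and at most $b^2$ in all. \qed

\subsection{Proof of Lemma \ref{absorb}}\label{absorb-proof}
Let $\pi$ be the measure on profiles that gives mass $w_r$ to each member of $\mathcal L_r$ and mass $dx$ to $f_{p,x}$ for each lane $p$. By Lemma \ref{pad}(b), for every hop $h$,
\begin{equation}\label{mass}
\pi\{f:f(h)\ne0\}\le(b^2+10)w_r\le2b^2w_r .
\end{equation}
Put
\[
M=\gamma I+\rho\int ff^{\top}d\pi=M_r+\mathrm{Cov}(Z),\qquad\theta=M^{-1}Z .
\]
By Lemma \ref{pad}(c), every profile used in $\pi$ has $|f|_M\le\sqrt\eta$. Define
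\[
v_h=\int f(h)f\,d\pi\in\mathbb R^E,\qquad y(h)=\langle v_h,\theta\rangle .
\]
Coordinate $e$ of the identity $Z=M\theta$ reads
\begin{equation}\label{identity}
Z_e=\gamma\theta_e+\rho\sum_{h\in H_e}y(h).
\end{equation}
Let $u_e$ be the unit vector of link $e$. By \eqref{mass} and $r$-smoothness,
\begin{gather*}
|v_h|_M\le2b^2w_r\sqrt\eta,\qquad|u_e|_M\le\gamma^{-1/2},\\
|v_h-v_{h^-}|_M\le12b^2\Gamma(h)\sqrt\eta .
\end{gather*}

For a fixed $v$ with $|v|_M=1$, the variable $\langle v,\theta\rangle$ is a centered Poisson sum. Its terms $v^{\top}M^{-1}f_{p,x}$ have absolute value at most $\sqrt\eta$. Its variance is at most $1$, because $\mathrm{Cov}(Z)\preceq M$. By \eqref{bern}, $|\langle v,\theta\rangle|>5\sqrt b$ has probability at most $2e^{-9b}$.

There are at most $2^{2b}$ vectors of the forms $v_h$, $v_h-v_{h^-}$ and $u_e$. With probability at least $1-2^{-5b}$, all of them satisfy $|\langle v,\theta\rangle|\le5\sqrt b\,|v|_M$. On this event \eqref{ybound} holds, since $60b^{5/2}\sqrt\eta\le1/(8b)$. Also $\gamma|\theta_e|\le5\sqrt{b\gamma}=2500kb^4$, so \eqref{identity} gives \eqref{resid}. Outside this event, replace $y$ by $0$. \qed

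\subsection{Proof of Theorem \ref{loading}}\label{loading-proof}
Fix a link $e$. For a seat and its hop on $e$, the following identity holds by telescoping:
\begin{align}\label{telescope}
\mathbf 1\{\tau\le t\}={}&\big[\mathbf 1\{\tau\le t\}-\Phi_0(t,\tau^0)\big]\nonumber\\
&+\sum_{r<b}f^{G,r,t}_{p,x}(h)+\Phi_b(t,\tau^b).
\end{align}
By Lemma \ref{indep}, the seats of a group $G$ are still Poisson when we condition on $\delta^G$. By \eqref{warp}, the conditional mean of the contribution of $G$ to $A_e(t_1,t_2)$ is exactly
\[
\rho\sum_{h\in H_e}\big(t_2-t_1+\delta^G_h(t_2)-\delta^G_h(t_1)\big).
\]
Take the increment of \eqref{telescope} from $t_1$ to $t_2$, sum over the seats of $G$, and center each term by its mean given $\delta^G$. Adding over the groups yields
\begin{align}\label{decomp}
A_e(t_1,t_2)={}&2b\rho|H_e|(t_2-t_1)+X(t_2)-X(t_1)\nonumber\\
&+U(t_2)-U(t_1)+Y(t_1,t_2).
\end{align}
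Here $U$ is the centered sum of the bracketed terms in \eqref{telescope}, $Y$ is the centered sum of the increments of $\Phi_b$, and
\[
X(t)=\sum_G\sum_{r<b}Z^{G,r}_e(t)+\rho\sum_G\sum_{h\in H_e}\delta^G_h(t).
\]
We bound these three terms for all links at once.

\textbf{The term $X$.} For each $r$, every group belongs to exactly one of $\mathcal A(+,r)$ and $\mathcal A(-,r)$. Hence $X$ is the sum, over $\sigma$ and $r$, of
\[
\sum_{G\in\mathcal A(\sigma,r)}Z^{G,r}_e(t)+\rho\sum_{h\in H_e}\delta^{(\sigma,r)}_h(t).
\]
This expression is linear between consecutive multiples of $w_r$. At those multiples it is, by \eqref{delta}, a sum of $b$ remainders of the form \eqref{resid}.

Apply Lemma \ref{absorb}, conditionally on $\delta^G$, to each triple $(G,r,t)$ with $t\in w_r\mathbb Z\cap[0,F]$. Lemmas \ref{local} and \ref{indep} justify this. There are at most $2b^2(F+1)\le2^{4b}$ triples, so all the bounds \eqref{resid} hold with probability at least $1-2^{-b}$. Since $w_r$ divides $F$, we then have $|X(t)|\le5000kb^6$ throughout $[0,F]$.

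\textbf{The term $U$.} The bracket in \eqref{telescope} has absolute value at most $1$, and it vanishes unless $|\tau-t|\le3$. Given its warp, the number of nominal times of one group on $e$ in a unit interval is Poisson with mean at most $2$. By \eqref{bern}, with probability at least $1-2^{-b}$, all these counts are $O(b)$ for the integer unit intervals in $[-3,F+3]$. Then $|U(t)|=O(b^2)$ throughout $[0,F]$.

\textbf{The term $Y$.} For every group, $\tau^b=x+o(h)$ does not depend on the warp. Consider an interval between consecutive multiples of $w_b$. The increment of $\Phi_b$ across it is a function of $x$ with values in $[0,1]$ and integral $w_b$. By \eqref{load}, the value of $Y$ on this interval is a centered Poisson sum of variance at most $w_b$. By \eqref{bern}, with probability at least $1-2^{-b}$, its absolute value is $O(\sqrt{bw_b})\le\epsilon w_b/8$ for every such interval in $[0,F]$. Since $\Phi_b$ is linear in $t$ on each of these intervals,
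\[
|Y(t_1,t_2)|\le\epsilon(t_2-t_1)/8 .
\]

Substituting these bounds and \eqref{load} into \eqref{decomp} proves \eqref{burst}. None of the bounds involves $K$. \qed

\subsection{Proof of Theorem \ref{lower}}\label{lower-proof}
Put $L=\lfloor(2000\epsilon)^{-2}\rfloor$, $N=2\lceil\epsilon^{-3}\rceil$ and $n=\lceil\epsilon^{-2}\ln(1/\epsilon)\rceil$. We use the standard random-sign argument from discrepancy theory to find $a_{ic}\in\{\pm1\}$, for $i\le n$ and $c\le N$, with two properties:
\begin{enumerate}
\item[(P1)] $|\sum_ca_{ic}|\le\epsilon N$ for every $i$.
\item[(P2)] $\frac1n\sum_i|\sum_ca_{ic}x_c|\ge\sqrt L/40$ for every nonnegative integer vector $x$ with $L\le\sum_cx_c\le2L$.
\end{enumerate}
Choose the signs independently and uniformly. By Hoeffding's inequality, (P1) fails with probability at most $2ne^{-1/\epsilon}$. For fixed $x$ and $i$, the sum $S=\sum_ca_{ic}x_c$ has $\mathbb ES^2\ge L$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley--Zygmund inequality gives $\mathbb P(S^2\ge L/2)\ge1/12$. By Chernoff's bound, this event occurs for at least $n/24$ indices $i$, except with probability $e^{-n/96}$. That suffices for (P2), and there are at most $(N+1)^{2L}$ vectors $x$. For small $\epsilon$, both properties therefore hold with positive probability.

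In both examples below, we fix a sample path on which the delivery rates equal $\boldsymbol\lambda$. We divide time into windows of $L$ slots and take long-run averages over the windows.

\textbf{(i) Multicast.} Two sources are each joined to a hub by one \emph{trunk} link. The hub has links to $2n$ leaves $(i,+)$ and $(i,-)$. There are $N$ classes, half at each source. Class $c$ must reach the $n$ leaves $(i,a_{ic})$. By (P1), the rate $2/((1+\epsilon)N)$ for every class lies in $\boldsymbol\Lambda$. Let $\boldsymbol\lambda$ be $1-\epsilon$ times this vector. Its total rate is at least $2-4\epsilon$.

Call a packet \emph{good} if it crosses a trunk exactly once and is eventually fully delivered. The trunks carry at most two packets per slot, so good packets are completed at long-run rate at least $2-8\epsilon$. Call the first transmission of a good packet to each of its destinations \emph{useful}.

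In a given window, let $x_c$ count the good class $c$ packets that cross a trunk. Let $I_i\ge0$ be $2L$ minus the number of useful transmissions to the leaves $(i,\pm)$. The average of $I_i$ is at most $8\epsilon L$. Also $\sum_cx_c\le2L$, with average at least $3L/2$, so $\sum_cx_c\ge L$ in at least half of the windows.

A good packet that has crossed a trunk and is still owed to a given leaf lies in one of three buffers: the receive buffers of the two trunks, or the transmit buffer of that leaf's link. So the number of good packets for a leaf that cross a trunk in the window is within $3B$ of the number of useful transmissions to that leaf. The useful counts of $(i,+)$ and $(i,-)$ are each at most $L$, so they differ by at most $I_i$. Hence
\[
\Big|\sum_ca_{ic}x_c\Big|\le6B+I_i .
\]
Averaging over $i$ and the windows and using (P2), we get $\sqrt L/80\le6B+8\epsilon L$. Since $8\epsilon\sqrt L\le1/250$, it follows that $B=\Omega(1/\epsilon)$.

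\textbf{(ii) Interference.} Take $n$ disjoint two-hop paths, each carrying one unicast class. Activation $c$ turns on the first link of path $i$ if $a_{ic}=1$, and the second link otherwise. Let $\mathcal M$ consist of these $N$ activations and their subsets. By (P1), the rate $(1-\epsilon)/2$ for every class lies in $\boldsymbol\Lambda$. Let every class have arrival rate $(1-\epsilon)^2/2\ge1/2-\epsilon$.

For each delivered packet, call two transmissions useful: its first one over the second link, and its last earlier one over the first link. Between them the packet occupies one of the two buffers at the relay. So the numbers of useful transmissions of the two links in a window differ by at most $2B$.

Label each slot by an index $c$ whose activation contains the active links, and let $x_c$ count the slots of a window with label $c$. Let $I_i$ be the number of slots in the window with no useful transmission on path $i$. Its average is at most $2\epsilon L$, and
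\[
\Big|\sum_ca_{ic}x_c\Big|\le2B+I_i .
\]
Since $\sum_cx_c=L$, property (P2) gives $\sqrt L/40\le2B+2\epsilon L$. Again $B=\Omega(1/\epsilon)$. \qed

\end{document}
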